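\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{A short proof of asymptotic normality for the Byzantine-robust one-step estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that the Robust One-Step Estimator (ROSE) of Wang, Zhu and Zhu is asymptotically normal when the dimension diverges. The proof keeps all of their rate conditions, covers normal and Byzantine central processors at once, and needs weaker moment assumptions. After a transformation to normal scores, every estimate for a single coordinate follows from one concentration event. A variance inequality then adds up the linearization errors of the $p$ coordinates without losing a factor $\sqrt p$. The proof also shows that the covariance matrix in the original statement has to be corrected. The printed matrix is right when the Hessian is diagonal, but a two-dimensional example shows that it is wrong in general.
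\end{abstract}

\noindent{\it Keywords:} Distributed inference; Byzantine failure; median of means; normal scores; diverging dimension.

\section{Introduction}\label{sec1}
When data are spread over many machines, a few machines may send arbitrary messages, and an average of the messages is then useless. Coordinatewise medians withstand such Byzantine failures at a cost in efficiency. Much of the efficiency can be recovered by a correction that uses several quantiles. The corrected median is a discontinuous function of the messages, however, and its limiting distribution is delicate when the number of coordinates grows.

We consider the estimation of
\[
\theta^*=\operatorname*{argmin}_{\theta\in\Theta}F_\mu(\theta),\qquad F_\mu(\theta)=\E f(X,\theta),\qquad \Theta\subset\R^p .
\]
Each of $m$ machines holds $n$ observations, and the $mn$ observations are independent copies of $X$. Machine $1$ is the central processor. The machines in a set $\mathcal B$ of size at most $\alpha_nm$ are Byzantine, and their reports may depend on all the data.

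Medians of local means are analyzed through normal approximation by \citet{Yin} and \citet{Minsker}. \citet{Tu} build on the composite quantile idea of \citet{ZY} to define the variance reduced median of means. Their multivariate limit theorem assumes $p^2\log^3n/m\to0$. \citet{WZZ} call this aggregation rule the Variance Reduced Median Of the Local (VRMOL) estimator. They apply it to both the gradient and the Hessian in the one-step method of \citet{HH}, and call the result ROSE. Their main result, Theorem 2, asserts asymptotic normality in a range where $p$ may be nearly as large as $m$. Its proof is deferred to a supplement, which we have not consulted. A later paper \citep{WZZ2} uses the same rule under privacy constraints. We use no result of these papers.

\subsection{Our contributions}
First, we prove the main theorem of \citet{WZZ} under its original rate conditions, with the covariance corrected as explained below. The proof rests on two auxiliary lemmas. One is deterministic and concerns $m$ real numbers. The other compares two covariance matrices. The only approximation results quoted are Bernstein's inequality and the Berry--Esseen bound in dimensions one and two. We need no empirical process theory, no comparison of the aggregated gradients at two parameter values, and no consistency of the variance estimators for the Hessian. Exponential moments are replaced by third and fourth moments.

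Second, we show that the theorem is false as printed. Its covariance applies a nonlinear transformation after multiplying by the inverse Hessian, whereas the estimator applies these operations in the opposite order. Theorem~\ref{main} gives the correct covariance, and Proposition~\ref{counter} gives a counterexample to the printed one.

The individual tools are known. The concentration event is in the spirit of \citet{Bahadur}, and the normal scores come from the distributional transform \citep{Rusch}. The Gaussian half of the variance inequality is the Hermite and Schur product argument of \citet{GZ}. The other half combines Lindeberg replacement \citep[see][]{Chatterjee} with the covariance identity of \citet{Hoeffding}. Our contribution is to apply them to the remainder of the aggregation rule.

Section~\ref{sec2} treats the VRMOL estimator of a mean. Section~\ref{sec3} defines ROSE, and Section~\ref{sec4} states the main theorem and the counterexample. Section~\ref{sec5} contains some discussions, and Section~\ref{sec6} lists the assumptions. Complete proofs are in the Supplementary Material at the end of the paper.

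\subsection{Notations}
Write $\Psi$ and $\psi$ for the standard normal distribution function and density, and $\Psi(I)$ for the normal probability of an interval $I$. For $y\in\R^m$, let $P_y$ be the empirical measure of its entries, $G_y$ the corresponding distribution function, and $M(y)$ the median. For even $m$, the median is the midpoint of the two middle values. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

Fix a positive integer $K$, and put
\[
\kappa_k=\frac{k}{K+1},\qquad \Delta_k=\Psi^{-1}(\kappa_k),\qquad c_K=\Big\{\sum_{k=1}^K\psi(\Delta_k)\Big\}^{-1}.
\]
Limits are taken as $n\to\infty$, and $m$, $p$ and the model may depend on $n$. Constants $C$ depend only on $K$ and on the constants in the hypotheses.

\section{The VRMOL estimator}\label{sec2}
\subsection{Motivation}
For reports $y\in\R^m$ and a scale $s\ge0$, the aggregation rule is
\[
T(y,s)=M(y)-c_Ks\sum_{k=1}^K\{G_y(M(y)+s\Delta_k)-\kappa_k\}.
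\]
It commutes with shifts of $y$ and with positive rescalings of $(y,s)$. Its influence function at the standard normal law is
\[
\phi(x)=c_K\sum_{k=1}^K\{\kappa_k-\I(x\le\Delta_k)\},
\]
and the linearization error is
\begin{equation}\label{rho}
\rho(z)=T(z,1)-\frac1m\sum_{j=1}^m\phi(z_j)
=M(z)-c_K\sum_{k=1}^K\{G_z(M(z)+\Delta_k)-G_z(\Delta_k)\}.
\end{equation}

For a normal sample, $\rho$ is of order $m^{-3/4}$ up to logarithms. If we bound a unit linear combination of $p$ such errors by the triangle inequality, we need $\sqrt p\,m^{-3/4}=o(m^{-1/2})$, that is, $p^2=o(m)$. To allow $p$ close to $m$, we bound the variance of the combination instead. For jointly normal reports with a well-conditioned covariance, this variance is at most a constant times that of one error, whatever $p$ is. The bound carries over to local means because one machine can change $\rho$ by only about $1/m$.

\subsection{Application to mean estimation}
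Let the observations be copies of a vector $W$ with mean $\mu$ and covariance $S$. For each coordinate $l$, a normal machine $j$ reports its sample mean and its sample variance $\hat\sigma_{jl}^2$, computed with divisor $n$. We allow two choices of the scale $\hat\sigma_l$:
\begin{itemize}
\item[(a)] $\hat\sigma_l^2=\hat\sigma_{1l}^2$, provided that $1\notin\mathcal B$;
\item[(b)] $\hat\sigma_l^2$ is the median of the $m$ reported variances.
\end{itemize}
The VRMOL estimator $\hat\mu_l$ is $T$ applied to the $m$ reported means with scale $\hat\sigma_l/\sqrt n$. All results below hold for both choices.

\begin{lemma}\label{rate}
Let $W$ have $d\le m^2$ coordinates, each satisfying $\E|W_l-\mu_l|^3\le C_0\Var(W_l)<\infty$. If $m\to\infty$, $m\le n$ and $\alpha_n\le m^{-1/2}$, then
\[
\|\hat\mu-\mu\|=O_p\Big(\sqrt{\frac{d\log m}{mn}}\Big).
\]
\end{lemma}

To describe the limiting distribution, let $(\xi,\xi')$ be standard bivariate normal with correlation $t$, and set
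\[
\omega(t)=\E\{\phi(\xi)\phi(\xi')\}=c_K^2\sum_{k,k'}\{\PP(\xi\le\Delta_k,\xi'\le\Delta_{k'})-\kappa_k\kappa_{k'}\},\qquad D_K=\omega(1).
\]
For a positive definite matrix $S$, define $\Omega(S)$ by
\[
\Omega(S)_{ll'}=\sqrt{S_{ll}S_{l'l'}}\;\omega\big(S_{ll'}/\sqrt{S_{ll}S_{l'l'}}\big).
\]

\begin{theorem}\label{clt}
Let $W\in\R^p$. Suppose that the eigenvalues of $S$ lie in $[C_0^{-1},C_0]$ and that $\E(W_l-\mu_l)^4\le C_0$ for all $l$. Suppose also that $m\to\infty$ and
\[
\alpha_n\sqrt{pm}\to0,\qquad \frac{pm}{n}\to0,\qquad \frac{p\log^2m}{m}\to0,\qquad \frac{p\log^2m}{\sqrt n}\to0 .
\]
Then the eigenvalues of $\Omega(S)$ are bounded below by a positive constant, and for any nonrandom $u=u_n\neq0$,
\[
\frac{\sqrt{mn}\,\langle\hat\mu-\mu,u\rangle}{\sqrt{u^\top\Omega(S)u}}\stackrel{d}{\to}\mathbf N(0,1).
\]
\end{theorem}

\section{The ROSE algorithm}\label{sec3}
The central processor sends a starting value $\theta$ to all machines. Let $\hat g$ be the VRMOL estimator for $W=\nabla f(X,\theta)$. Let $\hat H$ be the VRMOL estimator for $W=\nabla^2f(X,\theta)$, regarded as a vector with $p^2$ coordinates. ROSE is
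\begin{equation}\label{rose}
\hat\theta=\theta-\hat H^{-1}\hat g ,
\end{equation}
with an arbitrary value if $\hat H$ is singular. In the notation of \citet{WZZ}, scale (a) gives $\hat\theta_{ros}$, and scale (b) gives $\hat\theta'_{ros}$. The latter permits a Byzantine central processor.

\section{Theoretical results for ROSE}\label{sec4}
Write $H=\nabla^2F_\mu(\theta^*)$ and $V=\Cov\{\nabla f(X,\theta^*)\}$.

\subsection{Asymptotic normality}
\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1}--\ref{A5} hold and that
\begin{equation}\label{rates}
\alpha_n\sqrt{pm}\to0,\qquad \frac{pm\log n}{n}\to0,\qquad \frac{p\log^2n}{m}\to0,\qquad \frac{p^2\sqrt m\log^{3/2}n}{n}\to0 .
\end{equation}
Let $r_n=O(\alpha_n\sqrt{p/n}+\sqrt{p/(mn)}+p^{3/2}\log n/n)$. For any nonrandom $\theta=\theta_n$ with $\|\theta-\theta^*\|\le r_n$ and any nonrandom unit vector $v=v_n$, both versions of ROSE satisfy
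\[
\frac{\sqrt{mn}\,\langle\hat\theta-\theta^*,v\rangle}{\sqrt{v^\top H^{-1}\Omega(V)H^{-1}v}}\stackrel{d}{\to}\mathbf N(0,1).
\]
\end{theorem}

\begin{remark}
The estimators, the conditions \eqref{rates} and the ball of starting values are those of Theorem 2 in \citet{WZZ}. Our assumptions follow from theirs; see Remark~\ref{compare}. The covariance is the only change in the conclusion.
\end{remark}

\subsection{The limiting covariance}
The matrix $\Sigma^K_{vr}(\theta^*)$ used in that theorem is $\Omega(H^{-1}VH^{-1})$. By Theorem~\ref{main}, the printed conclusion holds exactly when
\[
\frac{v^\top H^{-1}\Omega(V)H^{-1}v}{v^\top\Omega(H^{-1}VH^{-1})v}\to1 .
\]
The two matrices coincide when $H$ is diagonal, since $\Omega$ commutes with positive rescalings of the coordinates. In general they differ.

\begin{proposition}\label{counter}
For every $K$, there is a model with $p=2$ that satisfies all hypotheses of Theorem 2 in \citet{WZZ} and a unit vector $v$ for which
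\[
\frac{\sqrt{mn}\,\langle\hat\theta-\theta^*,v\rangle}{\sqrt{v^\top\Omega(H^{-1}VH^{-1})v}}\stackrel{d}{\to}\mathbf N(0,\tau_K^2),\qquad
\tau_K^2=\frac{9D_K}{5\{D_K+\omega(4/5)\}}>1 .
\]
\end{proposition}

\begin{remark}
For $K=1$ we have $\omega(t)=\arcsin t$ and $\tau_1^2\approx1.13$. A sandwich of the correct form already appears in the mean squared error formula of Theorem 3 in \citet{WZZ}. Its middle matrix is $\Omega(V)$ if the bivariate normal probabilities there are computed from the correlations of the gradient.
\end{remark}

\section{Discussions}\label{sec5}
Since the sequences $\theta_n$ and $v_n$ are arbitrary, the convergence in Theorem~\ref{main} is uniform over starting values in the ball and over unit vectors. By conditioning, it also holds for a starting value with error $O_p(r_n)$ that is computed from independent data. A remark following the original theorem extends the conclusion to starting values computed from the same data. That extension needs a further argument, because the local gradients are then dependent, and we do not prove it here.

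Lemma~\ref{var} below makes no reference to medians. It may therefore be useful for other coordinatewise aggregation rules on which a single machine has little influence.

\section{Assumptions}\label{sec6}
As in the original setting, $f$ is twice differentiable in $\theta$, and differentiation commutes with expectation. There are positive constants $C_0$ and $r_0$, not depending on $n$, such that the ball $\mathcal N=\{\theta:\|\theta-\theta^*\|\le r_0\}$ lies in $\Theta$ and the following conditions hold. In particular, $\nabla F_\mu(\theta^*)=0$. Put $\zeta(\theta)=\nabla f(X,\theta)-\nabla F_\mu(\theta)$.

\begin{assumption}[Hessian matrix]\label{A1}
The eigenvalues of $H$ lie in $[C_0^{-1},C_0]$.
\end{assumption}
\begin{assumption}[Gradient covariance]\label{A2}
The eigenvalues of $V$ lie in $[C_0^{-1},C_0]$.
\end{assumption}
\begin{assumption}[Moments of the gradient]\label{A3}
For all $l$ and all $\theta\in\mathcal N$, $\E\zeta_l(\theta^*)^4\le C_0$ and $\E\{\zeta_l(\theta)-\zeta_l(\theta^*)\}^4\le C_0\|\theta-\theta^*\|^4$.
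\end{assumption}
\begin{assumption}[Moment ratio]\label{A4}
For all $\theta\in\mathcal N$, every entry $w$ of $\nabla^2f(X,\theta)$ satisfies $\E|w-\E w|^3\le C_0\Var(w)<\infty$.
\end{assumption}
\begin{assumption}[Smoothness]\label{A5}
The map $\nabla^2F_\mu$ is $C_0$-Lipschitz on $\mathcal N$ in the spectral norm.
\end{assumption}

\begin{remark}\label{compare}
Assumptions \ref{A1}, \ref{A2}, \ref{A4} and \ref{A5} are Assumptions 3, 6, 11 and 13 of \citet{WZZ}. Assumption~\ref{A3} follows from their sub-exponential Assumptions 5 and 12. Their Assumptions 7 and 10 are not needed. The display in their Assumption 6 bounds only $\|V\|$. We read it as a bound on all eigenvalues, as they do in their closing remarks. Without that reading, the denominator in the theorem can be zero.
\end{remark}

\appendix
\section*{Supplementary Material}
We quote two inequalities.
\begin{itemize}
\item[(I)] Bernstein's inequality \citep[Chapter 2]{BLM}. If $m\hat q$ is binomial with parameters $(m,q)$ and $t>0$, then
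\[
\PP\{|\hat q-q|>\sqrt{2qt/m}+t/(3m)\}\le2e^{-t}.
\]
\item[(II)] The Berry--Esseen bound \citep[Theorem 1.1]{Raic}. Let $\xi_1,\dots,\xi_n\in\R^d$ be i.i.d.\ with mean zero and identity covariance. For every measurable convex set $A$,
\[
\Big|\PP\Big(n^{-1/2}\sum_i\xi_i\in A\Big)-\mathbf N(0,I_d)(A)\Big|\le(42d^{1/4}+16)\,\E\|\xi_1\|^3/\sqrt n .
\]
We use only $d=1$ and $d=2$.
\end{itemize}
Throughout, $n$ and $m$ are sufficiently large, and $\delta=16\log m/m$.

\section{Two auxiliary lemmas}
Call $z\in\R^m$ \emph{regular} if
\begin{equation}\label{reg}
|P_z(I)-\Psi(I)|\le\sqrt{\delta\Psi(I)}+\delta\qquad\text{for every interval }I .
\end{equation}
A standard normal sample is regular with probability at least $1-2m^{-6}$. To see this, apply (I) with $t=8\log m$ to the at most $m^2$ intervals with endpoints in $\{\Psi^{-1}(i/m):0\le i\le m\}$. Any other interval lies between two of these, the inner one possibly empty, whose normal probabilities are within $2/m$ of its own. The resulting error is at most $\sqrt{\delta\Psi(I)}+11\log m/m$.

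For regular $z$, \eqref{reg} gives
\begin{equation}\label{cons}
\|G_z-\Psi\|_\infty\le2\sqrt\delta,\qquad |M(z)|\le C\sqrt\delta,\qquad \tfrac12\Psi(I)-2\delta\le P_z(I)\le2\Psi(I)+2\delta .
\end{equation}

\begin{lemma}\label{det}
There is a constant $\eta_0>0$ such that the following hold for regular $z$.
\begin{itemize}
\item[(1)] $|\rho(z)|\le C\delta^{3/4}$.
\item[(2)] If $\|G_y-G_z\|_\infty\le\eta$ with $\delta\le\eta\le\eta_0$, then $|M(y)-M(z)|\le C\eta$, and $|T(y,s)-T(z,1)|\le C(\eta+|s-1|)$ for all $s\ge0$.
\item[(3)] The total variation of $\rho$ along each coordinate line through $z$ is at most $C\delta$.
\end{itemize}
For arbitrary $z$, both $|\rho(z)|$ and these variations are at most $C(1+\|z\|_\infty)$.
\end{lemma}

\begin{proof}
(1) Write $M=M(z)$. Since $|M|\le C\sqrt\delta$, \eqref{reg} and Taylor's formula give
\[
G_z(M+\Delta_k)-G_z(\Delta_k)=\psi(\Delta_k)M+O(\delta^{3/4}).
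\]
Substitute this in \eqref{rho}. The terms in $M$ cancel by the definition of $c_K$.

(2) Let $J$ be the open interval between $M(y)$ and $M(z)$. Every median satisfies $G(M-)\le1/2\le G(M)$, so $P_z(J)\le\eta$. Hence $\Psi(J)\le6\eta$ by \eqref{cons}. Choose $6\eta_0<\Psi(2)-\Psi(1)$. Since $|M(z)|\le1$, we get $J\subset[-2,2]$, and $J$ has length at most $C\eta$. The upper bound on $P_z$ in \eqref{cons} now yields
\[
|G_y(M(y)+s\Delta_k)-G_z(M(z)+\Delta_k)|\le C(\eta+|s-1|).
\]
Replacing the factor $s$ in front of the sum in $T(y,s)$ by $1$ costs at most $c_KK|s-1|$. This proves (2).

(3) Replace $z_j$ by $t$, and let $M_t$ be the resulting median. Both $M_t$ and $t-M_t$ are nondecreasing in $t$. Up to a constant, \eqref{rho} is therefore a linear combination, with bounded coefficients, of the monotone functions
\[
M_t,\qquad \frac1m\sum_{i\ne j}\I(z_i\le M_t+\Delta_k),\qquad \frac1m\I(t-M_t\le\Delta_k),\qquad\frac1m\I(t\le\Delta_k).
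\]
By (2) with $\eta=\delta$, we have $|M_t-M(z)|\le C\delta$ for all $t$. Thus the first function varies by at most $C\delta$, and so does the second, by \eqref{cons}. The last two vary by at most $1/m$.

For arbitrary $z$, use $|M_t|\le\|z\|_\infty$ and the fact that the other functions take values in $[0,1]$.
\end{proof}

For an array $Z$ with $m$ rows and $p$ columns, write $Z^{(l)}$ for its $l$-th column.

\begin{lemma}\label{var}
Let $R$ be a correlation matrix, and let $\Xi$ be an $m\times p$ array with i.i.d.\ $\mathbf N(0,R)$ rows, where $m\ge1$. Let $h:\R^m\to\R$ have finite variance $\tau^2$ under the standard normal law.
\begin{itemize}
\item[(1)] There are $w_k\ge0$, depending only on $h$, such that $\sum_{k\ge1}w_k=\tau^2$ and
\[
\Cov\{h(\Xi^{(l)}),h(\Xi^{(l')})\}=\sum_{k\ge1}w_kR_{ll'}^k .
\]
The eigenvalues of this covariance matrix lie in $[\tau^2\lambda_{\min}(R),\tau^2\lambda_{\max}(R)]$.
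\item[(2)] Let $Z$ have i.i.d.\ rows and standard normal entries. Suppose that all bivariate distribution functions of a row are uniformly within $\epsilon$ of those of $\mathbf N(0,R)$. Suppose that the total variation of $h$ along each coordinate line through $z$ is at most $b(z)$, where $b$ is measurable. Then
\[
\big|\Cov\{h(Z^{(l)}),h(Z^{(l')})\}-\Cov\{h(\Xi^{(l)}),h(\Xi^{(l')})\}\big|\le\epsilon\,m\,\E b(Z^{(1)})^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(1) The orthonormal Hermite polynomials $e_k$ satisfy $\E\{e_k(\xi)e_{k'}(\xi')\}=t^k\I(k=k')$ for standard bivariate normal variables with correlation $t$. Expand $h$ in products of these polynomials, and let $w_k$ be the squared norm of the part of total degree $k$. This gives the formula.

Let $\circ$ denote the entrywise product, and let $R^{\circ0}$ be the matrix of ones. By Schur's product theorem,
\[
R^{\circ k}-\lambda_{\min}(R)I_p=\{R-\lambda_{\min}(R)I_p\}\circ R^{\circ(k-1)}
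\]
is positive semidefinite. The same holds for $\lambda_{\max}(R)I_p-R^{\circ k}$. Now sum over $k$ with weights $w_k$.

(2) Take $Z$ and $\Xi$ independent, and replace the rows of $Z$ by those of $\Xi$ one at a time. Every column of every intermediate array has law $\mathbf N(0,I_m)$, so the means and variances never change.

Fix $l\ne l'$ and one replacement, and condition on the other rows. The two values of $h$ become functions $g$ and $g'$ of one variable each, with bounded variation. Outside a countable set, $g(x)=g(\infty)-\int\I(x\le t)\,dg(t)$, and similarly for $g'$. Let $Q$ and $Q'$ be the bivariate distribution functions before and after the replacement. They have the same continuous marginals. By Fubini's theorem, the conditional expectations of the product differ by
\[
\iint\{Q(t,t')-Q'(t,t')\}\,dg(t)\,dg'(t').
\]
In absolute value, this is at most $\epsilon$ times the product of the total variations of $g$ and $g'$. By the Cauchy--Schwarz inequality, that product has expectation at most $\E b(Z^{(1)})^2$. Sum over the $m$ replacements.
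\end{proof}

\section{Normal scores and the proof of Lemma \ref{rate}}
Fix a coordinate of $W$ and drop its index. Suppose that its variance $\sigma^2$ is positive and that $\E|W-\mu|^3\le C\sigma^2$. For every machine $j$, let $\bar W_j$ and $\hat\sigma_j^2$ be computed from uncorrupted data. A Byzantine machine that has no such data is assigned a fictitious independent sample. Put
\[
Y_j=\sqrt n(\bar W_j-\mu)/\sigma,\qquad s_j=\hat\sigma_j/\sigma,\qquad s=\hat\sigma/\sigma .
\]
Let $y$ be the vector of reported means, standardized in the same way. Then $y_j=Y_j$ for $j\notin\mathcal B$, and
\begin{equation}\label{equiv}
\sqrt n(\hat\mu-\mu)=\sigma T(y,s).
\end{equation}

By (II), the distribution function $L$ of $Y_j$ is uniformly within $\epsilon=C/(\sigma\sqrt n)$ of $\Psi$. Take auxiliary independent uniform variables $U_j$ on $(0,1)$, and define the normal scores by
\[
\Psi(Z_j)=L(Y_j-)+U_j\{L(Y_j)-L(Y_j-)\}.
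\]
The right side is uniformly distributed, so the $Z_j$ are i.i.d.\ standard normal. Moreover,
\begin{equation}\label{score}
|\Psi(Z_j)-\Psi(Y_j)|\le\epsilon .
\end{equation}
Hence $\I(Y_j\le x)\ne\I(Z_j\le x)$ implies $|\Psi(Z_j)-\Psi(x)|\le\epsilon$. If $Z=(Z_1,\dots,Z_m)$ is regular, \eqref{cons} gives
\begin{equation}\label{close}
\|G_y-G_Z\|_\infty\le\alpha_n+4\epsilon+2\delta .
\end{equation}

For any $m$ reports and any real $x$, at least $m/2$ reports are as far from $x$ as their median is. When $\alpha_n\le1/4$, at least $m/4$ of these come from normal machines. Therefore $M(y)^2\le4m^{-1}\sum_jY_j^2$. For scale (b), the same reasoning gives $s^2\le4m^{-1}\sum_js_j^2$ and $|s^2-1|\le4m^{-1}\sum_j|s_j^2-1|$. For scale (a), $s=s_1$. In both cases,
\begin{equation}\label{mom}
\E M(y)^2\le4,\qquad \E s^2\le4,\qquad \E|s-1|\le4\,\E|s_1^2-1| .
\end{equation}

\begin{proof}[Proof of Lemma \ref{rate}]
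A coordinate with $\sigma=0$ is estimated without error. For any other coordinate, $\sigma^3\le\E|W-\mu|^3$ implies $\sigma\le C_0$.

Write $M=M(y)$ and $\beta=\|G_y-\Psi\|_\infty$. Since $|\Psi(M)-1/2|\le\beta$, we have $\min(1,|M|)\le C\beta$, and hence $|M|\le C\beta(1+|M|)$. The $\Delta_k$ are symmetric about zero, so $\sum_k\Psi(s\Delta_k)=\sum_k\kappa_k$ for every $s$. It follows that
\[
\Big|\sum_k\{G_y(M+s\Delta_k)-\kappa_k\}\Big|\le K\{\beta+\min(1,|M|)\}\le C\beta .
\]
Thus $|T(y,s)|\le C\beta(1+|M|+s)$.

Let $\mathcal E$ be the event that the scores of all these coordinates are regular, so that $\PP(\mathcal E^c)\le2m^{-4}$. On $\mathcal E$, \eqref{cons} and \eqref{close} give $\sigma\beta\le C(\alpha_n+n^{-1/2}+\sqrt\delta)\le C\sqrt\delta$. By \eqref{equiv} and \eqref{mom}, $\E\{\|\hat\mu-\mu\|^2\I(\mathcal E)\}\le Cd\delta/n$.
\end{proof}

\section{Proof of Theorem \ref{clt}}
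Take $\|u\|=1$, and put $a_l=u_l\sqrt{S_{ll}}$. Then $\|a\|\asymp1$ and $\sum_l|a_l|\le C\sqrt p$. The correlation matrix $R$ of $W$ has eigenvalues in $[C_0^{-2},C_0^2]$. Lemma~\ref{var}(1) with $m=1$ and $h=\phi$ therefore gives $u^\top\Omega(S)u\asymp1$.

Form the scores $Z_{jl}$ for all coordinates. The rows of $Z$ are i.i.d., and we may take $\epsilon=C/\sqrt n$ in every coordinate. Apply (II) to each pair of coordinates after whitening it. The whitened pair has bounded third moments by the eigenvalue bound. After enlarging $C$, the distribution function of $(Y_{jl},Y_{jl'})$ is thus within $\epsilon$ of its normal counterpart. By \eqref{score}, that of $(Z_{jl},Z_{jl'})$ is within $3\epsilon$, since a copula is $1$-Lipschitz in each argument. So Lemma~\ref{var}(2) applies to $Z$ with $3\epsilon$ in place of $\epsilon$.

Let $y^{(l)}$ and $s^{(l)}$ be the standardized reports and scale for coordinate $l$. By \eqref{rho} and \eqref{equiv}, $\sqrt{mn}\langle\hat\mu-\mu,u\rangle=A_1+A_2+A_3$, where
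\begin{gather*}
A_1=\frac1{\sqrt m}\sum_{j}\sum_la_l\phi(Z_{jl}),\qquad A_2=\sqrt m\sum_la_l\rho(Z^{(l)}),\\
A_3=\sqrt m\sum_la_l\{T(y^{(l)},s^{(l)})-T(Z^{(l)},1)\}.
\end{gather*}

\emph{The linear term.} The term $A_1$ is a sum of $m$ i.i.d.\ centered variables, each bounded by $C\sqrt{p/m}=o(1)$. Lemma~\ref{var}(2) with $m=1$ and $h=\phi$ gives
\[
\Var(A_1)=u^\top\Omega(S)u+O(p/\sqrt n)=u^\top\Omega(S)u+o(1).
\]
By Lindeberg's theorem, $A_1/\sqrt{u^\top\Omega(S)u}\stackrel{d}{\to}\mathbf N(0,1)$.

\emph{The linearization error.} By Lemma~\ref{det}, the function $h=\rho$ admits the variation bound
\[
b(z)=C\delta+C(1+\|z\|_\infty)\,\I(z\text{ is not regular}).
\]
A standard normal sample has $\E\|Z^{(1)}\|_\infty^4\le3m$ and is irregular with probability at most $2m^{-6}$. By the Cauchy--Schwarz inequality, irregular samples contribute only $O(m^{-5/2})$ to the second moments of $\rho$ and $b$. Hence $\E\rho(Z^{(1)})^2\le C\delta^{3/2}$ and $\E b(Z^{(1)})^2\le C\delta^2$. The two parts of Lemma~\ref{var} give
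\[
\Var(A_2)\le Cm\big(\delta^{3/2}+p\,\epsilon\,m\delta^2\big)\le C\Big(\frac{\log^{3/2}m}{\sqrt m}+\frac{p\log^2m}{\sqrt n}\Big)\to0 .
\]

It remains to bound the mean. We have $M(-z)=-M(z)$, and the $\Delta_k$ are symmetric. Thus $-\rho(-z)$ is given by \eqref{rho} with $G_z$ replaced by its left limit. When the entries of $z$ are distinct, this implies $|\rho(z)+\rho(-z)|\le C/m$. By symmetry of the normal law, $|\E A_2|\le C\sqrt{p/m}\to0$. Therefore $A_2=o_p(1)$.

\emph{Byzantine reports, scores and scales.} The fourth moment bound gives $\E|s_1^2-1|\le C/\sqrt n$ in every coordinate. Let $\mathcal E$ be the event that all columns of $Z$ are regular, so that $\PP(\mathcal E)\to1$. Lemma~\ref{det}(2), \eqref{close} and \eqref{mom} yield
\[
\E\{|A_3|\I(\mathcal E)\}\le C\sqrt{pm}\,(\alpha_n+n^{-1/2}+\delta)\to0 .
\]
So $A_3=o_p(1)$, and the theorem follows. \qed

\section{Proof of Theorem \ref{main}}
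\emph{Rates.} By \eqref{rates}, we have $m\to\infty$ and eventually $p\le m\le n$ and $p^{5/2}\le n$. Thus the rate conditions of Lemma~\ref{rate} and Theorem~\ref{clt} hold. Put
\[
t_n=\sqrt{\frac{p\log n}{mn}}+\frac{p^{3/2}\log n}{n},
\]
so that $r_n=O(t_n)$. Then
\begin{align}
p\,t_n\sqrt{\log n}&=\sqrt{\frac{p\log^2n}{m}}\cdot\frac{p}{\sqrt n}+\sqrt{\frac pm}\cdot\frac{p^2\sqrt m\log^{3/2}n}{n}\to0,\label{r1}\\
\sqrt{mn}\,t_n^2&\le\frac{2p\log n}{\sqrt{mn}}+2p\sqrt{\frac{\log n}{n}}\cdot\frac{p^2\sqrt m\log^{3/2}n}{n}\to0 .\label{r2}
\end{align}

\emph{The gradient.} Let $V_\theta=\Cov\{\nabla f(X,\theta)\}$. By Assumption~\ref{A3}, the entries of $V_\theta-V$ are uniformly $O(t_n)$. Hence $\|V_\theta-V\|=O(pt_n)=o(1)$, and Theorem~\ref{clt} applies to $W=\nabla f(X,\theta)$.

The off-diagonal correlations of $V$ and $V_\theta$ stay in a compact subinterval of $(-1,1)$, by Assumption~\ref{A2}. There $\omega$ is Lipschitz, because it is a power series with summable coefficients by Lemma~\ref{var}(1). On the diagonal, $\Omega$ is multiplication by $D_K$. So $\|\Omega(V_\theta)-\Omega(V)\|=O(pt_n)=o(1)$ as well.

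Put $e=\hat g-\nabla F_\mu(\theta)$ and $u=H^{-1}v$. Then $\|u\|\asymp1$ and $u^\top\Omega(V)u\ge C^{-1}$, and Theorem~\ref{clt} gives
\begin{equation}\label{lin}
\frac{\sqrt{mn}\,\langle H^{-1}e,v\rangle}{\sqrt{v^\top H^{-1}\Omega(V)H^{-1}v}}\stackrel{d}{\to}\mathbf N(0,1).
\end{equation}

\emph{The Newton step.} Lemma~\ref{rate} with $d=p$ gives $\|e\|=O_p(t_n)$. Lemma~\ref{rate} with $d=p^2$, together with Assumptions \ref{A4} and \ref{A5}, gives
\[
\|\hat H-H\|=O_p\Big(p\sqrt{\frac{\log n}{mn}}+t_n\Big)=o_p(1).
\]
In particular, $\hat H$ is invertible with probability tending to one, and $\|\hat H^{-1}\|=O_p(1)$. By Assumption~\ref{A5}, the vector $q=\nabla F_\mu(\theta)-H(\theta-\theta^*)$ has norm $O(t_n^2)$. Rearranging \eqref{rose}, we obtain
\[
\hat\theta-\theta^*+H^{-1}e=\hat H^{-1}\{(\hat H-H)(\theta-\theta^*+H^{-1}e)-q\}.
\]
After multiplication by $\sqrt{mn}$, the right side has norm $O_p(p\,t_n\sqrt{\log n}+\sqrt{mn}\,t_n^2)$. This is $o_p(1)$ by \eqref{r1} and \eqref{r2}. The theorem now follows from \eqref{lin} and the symmetry of the normal law. \qed

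\section{Proof of Proposition \ref{counter}}
Let $X=(A,\xi)$, where $A$ is uniform on $\{1/2,3/2\}$ and is independent of $\xi\sim\mathbf N(0,I_2)$. On the closed unit disc, take
\[
f(X,\theta)=\frac A2\,\theta^\top H\theta-\xi^\top\theta,\qquad H=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.
\]
Then $\theta^*=0$ and $V=I_2$. The Hessian $AH$ is bounded, does not depend on $\theta$, and has entries of positive variance. Each gradient coordinate is a standard normal variable plus an independent term bounded by $C\|\theta\|$. Hence all the eigenvalue, tail, moment ratio and smoothness assumptions of \citet{WZZ} hold. The rate conditions hold with $m=\lfloor\sqrt n\rfloor$ and $\alpha_n=0$, and we start from $\theta=\theta^*$.

Take $v=(1,1)^\top/\sqrt2$, so that $Hv=v$. Since $\Omega(I_2)=D_KI_2$, Theorem~\ref{main} gives $\sqrt{mn}\langle\hat\theta-\theta^*,v\rangle\stackrel{d}{\to}\mathbf N(0,D_K)$. On the other hand,
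\[
H^{-1}VH^{-1}=\frac19\begin{pmatrix}5&4\\4&5\end{pmatrix},\qquad v^\top\Omega(H^{-1}VH^{-1})v=\frac59\{D_K+\omega(4/5)\}.
\]
This gives the formula for $\tau_K^2$. By Lemma~\ref{var}(1), $\omega(t)=\sum_{k\ge1}w_kt^k$ with $w_k\ge0$ and $\sum_kw_k=D_K$. The function $\phi$ is bounded and nonconstant, so it is not linear, and $w_k>0$ for some $k\ge2$. Hence $\omega(4/5)<4D_K/5$, and $\tau_K^2>1$. \qed

\end{document}
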